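\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\bD{\mathbb{D}}
\def\bG{\mathbb{G}}
\def\bS{\mathbb{S}}
\def\tr{\mathrm{tr}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\cT{\mathcal{T}}
\def\cW{\mathcal{W}}
\def\one{\mathbf{1}}

\begin{document}

\title{A Sharp Minimax Theory for Gaussian and Subgaussian\\ Adaptive Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An analyst who chooses each query after seeing the earlier answers can steer the queries toward the noise in the data. For $k$ jointly Gaussian queries of variance at most $\sigma^2$, Wang, Lei and Fienberg placed the minimax squared error of noise-adding protocols between about $0.29\sqrt k\,\sigma^2$ and $2\sqrt k\,\sigma^2$. We show that, over worst-case query classes, the minimax risk is $\sqrt{2k}\,\sigma^2$ up to an additive $\frac32\sigma^2$, for every $k$. The lower bound holds for all estimators when the mean and covariance are unknown. The upper bound is attained by Gaussian noise of decreasing variance and holds for all jointly subgaussian queries, a case in which even the order $\sqrt k$ was left open. If the subgaussian condition is measured in an $L_p$ norm with $1<p\le2$, the rate becomes $k^{p/(3p-2)}\sigma^2$. Finally, we determine the risk in every dimension $d$ up to the same additive $\frac32\sigma^2$. It grows like $\sqrt k$ until $k\asymp d^2$, which disproves a conjecture of Wang, Lei and Fienberg.
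\end{abstract}

\section{Introduction}

Classical error bounds assume that a statistic is chosen before the data are seen. In practice one data set supports many analyses, and each is suggested by the results of the previous ones. The statistics selected in this way tend to be those on which the sample is unrepresentative. \emph{Adaptive data analysis} \citep{dwork2015,hardt2014} asks how a curator should answer such queries so that the answers stay close to their population values.

\citet{wang2016} posed this question as a minimax problem in the setting of \citet{russo2016}, where the queries are jointly Gaussian with variance at most $\sigma^2$. For a sufficiently rich query class they proved that the minimax risk $F_k$ of $k$ queries satisfies
\begin{equation}\label{eq:old}
\frac{\sqrt{k-1}}{2\sqrt3}\,\sigma^2\le F_k\le 2(\sqrt{k-1}+1)\,\sigma^2 .
\end{equation}
The lower bound concerns protocols that add noise whose law is fixed before the query is known. It needs $k-1$ independent directions and more than $2^{k-1}$ available queries. The upper bound needs exact Gaussianity. They left three problems open: an upper bound for subgaussian queries, a lower bound for more general estimators, and the rate when $k$ exceeds the dimension.

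We close the gap in \eqref{eq:old} for worst-case query classes and answer these three questions. Specifically,
\begin{itemize}
\item we prove that the minimax risk $R_k$ over \emph{all} estimators obeys
\[
\big(\sqrt{2k}-\tfrac32\big)\sigma^2\le R_k\le\big(\sqrt{2k-2}+\log4\big)\sigma^2
\]
for Gaussian queries and for jointly subgaussian queries alike (Theorem~\ref{thm:main});
\item we find the rates $k^{p/(3p-2)}\sigma^2$ for a scale of assumptions that runs from joint to marginal subgaussianity (Theorem~\ref{thm:lp});
\item we give a formula for the risk in dimension $d$, and show that the order is $\min\{\sqrt k,d,\log(2N)\}\,\sigma^2$ when only $N$ queries are available (Theorem~\ref{thm:dim}).
\end{itemize}
The main new tool is an information inequality. Adaptive measurements of a subgaussian process in Gaussian noise reveal no more information than the bound for a Gaussian process allows, although the posterior variances need not be bounded.

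\paragraph{Related work}
The closest results are \eqref{eq:old} and the upper bound of \citet{russo2016}, from whom we take the use of mutual information to control selection bias. Our lower bound builds on the adversary of \citet{wang2016}, who probes non-adaptively and then attacks once. We recall that the thesis of \citet{wang2017} also contains a bound of order $\sqrt k$ for general estimators, with exponentially many randomly permuted queries, although we have not checked this against the text. We therefore do not claim that order as new. Our claims for general estimators are the sharp value, the dependence on $d$ and $N$, and the $L_p$ rates.

Most other work assumes independent observations. Differential privacy answers $k$ low-sensitivity queries to accuracy $\alpha$ from $\tilde O(\sqrt k/\alpha^2)$ observations \citep{bassily2016}, and this is necessary for protocols that are also accurate on the sample \citep{nissim2018}. Information bounds and refined analyses of Gaussian noise in that setting are given by \citet{bun2016}, \citet{feldman2018}, \citet{rogers2020} and \citet{shenfeld2023}, the last of whom allow unbounded queries. For bounded sample averages, \citet{gribelyuk2026} recently beat noise addition by reweighting the sample. They use $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ observations, which nearly matches the lower bounds of \citet{hardt2014} and \citet{steinke2015}. Theorem~\ref{thm:main} shows that for general Gaussian queries no such device can gain even $3\sigma^2$ over noise addition.

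Without independence, \citet{bassilyfreund2016} assume only that each query is concentrated on its own. \citet{rapoport2025} show that noise addition then loses its quadratic advantage in the number of queries. Our results identify a joint condition that restores this advantage, and give the rates in between.

Several of our devices have earlier sources. Following a posterior mean and variance under Gaussian observations is the viewpoint of stochastic localization \citep{eldan2013}. Giving an auxiliary observer a few extra measurements resembles the pinning argument of \citet{montanari2008}. Random masks that reduce a general protocol to a restricted one appear in \citet{hardt2014} and \citet{steinke2015}. The backtracking search in Appendix~\ref{app:lplower} is adapted from \citet{feige1994}.

\section{The Minimax Framework}\label{sec:setup}

A \emph{player} holds data $X\sim\cD$, and an \emph{adversary} selects queries from a class $\cT$. For $i=1,\dots,k$:
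\begin{enumerate}
\item The adversary chooses $T_i\in\cT$ as a function of the earlier answers and private random coins.
\item The player returns an answer $A_i\in\R$ as a function of $X$, the queries so far and private random coins.
\end{enumerate}
The adversary's rule $\cW$ may depend on $\cD$ and on the player's protocol $\cA$. The data and the two sets of coins are independent.

\subsection{Notation, terminology, and assumptions}

We write $a_{1:i}=(a_1,\dots,a_i)$ and $H_i=A_{1:i-1}$. Logarithms are natural, spaces are standard Borel, and maps are measurable. A query $t$ has value $\phi_t=\phi_t(X)$, mean $\mu_t$ and error $\xi_t=\phi_t-\mu_t$. For a finitely supported $\lambda:\cT\to\R$ put
\[
\xi(\lambda)=\sum_t\lambda_t\xi_t,\qquad \Lambda(\lambda)=\log\E e^{\xi(\lambda)},
\]
and let $\delta_t$ be the indicator of $t$. We consider the following assumptions.
\begin{enumerate}
\item[(G)] The process $(\phi_t)$ is Gaussian, with all variances at most $\sigma^2$.
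\item[(S$_p$)] There are $h_t\in L_p$ with $\|h_t\|_p\le\sigma$ such that $\Lambda(\lambda)\le\frac12\|\sum_t\lambda_th_t\|_p^2$ for all $\lambda$.
\item[(S)] There is a real-valued $G\ge\Lambda$ with $G(0)=0$ such that $s\mapsto G(\lambda+s\delta_t)-\sigma^2s^2/2$ is concave for all $\lambda$ and $t$.
\end{enumerate}
Assumption (G) is the pair (A), (B) of \citet{wang2016}. Assumption (S$_2$) is \emph{joint subgaussianity}: $\Lambda(\lambda)\le\frac12\lambda^TK\lambda$ for some positive semidefinite $K$ with $K_{tt}\le\sigma^2$. The player does not know $K$. Taking $G(\lambda)=\frac12\lambda^TK\lambda$ shows that (G) $\Rightarrow$ (S$_2$) $\Rightarrow$ (S). Assumption (S) also holds, with $G=\Lambda$, if each query takes values in an interval of length $2\sigma$, because the second derivative of $\Lambda$ along $\delta_t$ is a variance of $\phi_t$ under a tilted law. For finite $\cT$, convexity of $\Lambda$ shows that (S$_1$) says exactly that each $\xi_t$ is $\sigma$-subgaussian on its own.

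\subsection{Problem Setup}

The risk of a protocol is
\[
r(\cA,\cD)=\sup_{\cW}\max_{i\le k}\E(A_i-\mu_{T_i})^2 .
\]
A protocol is \emph{noise-adding} if $A_i=\phi_{T_i}+Z_i$, where $Z_i$ is a function of $T_{1:i-1}$, $\phi_{T_{1:i-1}}$ and the player's coins. For fixed $(\cT,\cD)$, let $F_k$ be the infimum of the risk over such protocols. \citet{wang2016} also require the conditional law of $Z_i$ to be announced to the adversary. Our adversaries do not need this announcement, and our protocols use noise laws fixed before the game. All our bounds on $F_k$ therefore hold in their model too.

For unrestricted protocols $\cD$ must be unknown, since otherwise the player could return $\mu_{T_i}$. Let $X\in\R^N$ list the values of $N$ queries, so that $\phi_t(X)=X_t$. For a class $\bD$ of distributions define
\[
R_k(\bD,N)=\inf_{\text{all }\cA}\ \sup_{\cD\in\bD\text{ on }\R^N}r(\cA,\cD),\qquad R_k(\bD)=\sup_NR_k(\bD,N).
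\]
The player thus sees the value of every possible query from the start. We write $\bG$, $\bS_p$ and $\bS$ for the classes defined by the three assumptions, and $\bG_d$ for the members of $\bG$ whose covariance has rank at most $d$. For averages of $n$ independent observations, $\sigma^2$ is of order $1/n$.

\section{Results}

We first bound what Gaussian noise reveals and then optimize the noise schedule. Section~\ref{sec:lower} matches the result from below, and Section~\ref{sec:lp} weakens the subgaussian assumption. Complete proofs are in the appendix.

\subsection{Information Released by Gaussian Noise}

\begin{theorem}[Information and bias]\label{thm:info}
Assume \textup{(S)}. Let $A_j=\phi_{T_j}+Z_j$ for $j<i$, with independent $Z_j\sim\cN(0,w_j^2)$ and fixed $w_j>0$. Put $\tau_i=\sigma^2\sum_{j<i}w_j^{-2}$. Then for every adversary
\[
I(X;H_i)\le\tau_i/2\qquad\text{and}\qquad\E(\phi_{T_i}-\mu_{T_i})^2\le(\tau_i+\log4)\,\sigma^2 .
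\]
\end{theorem}

\begin{proof}[Proof sketch]
Let $\sigma=1$ and let $v_j$ be the posterior variance of the $j$th query just before it is answered. Under (G) we have $v_j\le1$, which is what the Gaussian proofs use. Under (S) the adversary may find queries with much larger $v_j$. The information gained is at most linear in the $v_j$. On the other hand, the answers determine a combination of queries whose bias certifies an amount of information that is quadratic in the $v_j$. With $Q=\sum_{j<i}\E\, v_j^2/(v_j+w_j^2)$, these two facts read $Q/2\le I(X;H_i)\le(\tau_i+Q)/4$, and they force $Q\le\tau_i$. See Appendix~\ref{app:info}.
\end{proof}

\begin{remark}[Sharpness]
Independent Gaussian queries of variance $\sigma^2$ give $I(X;H_i)=\frac12\sum_{j<i}\log(1+\sigma^2/w_j^2)$, so the constant $1/2$ cannot be lowered.
\end{remark}

\subsection{$k$-Step Adaptivity: Upper Bound}

The error in a round has two sources, the current noise and the bias built up earlier. Since the bias grows during the game, the noise should shrink.

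\begin{theorem}[Upper bound]\label{thm:upper}
Let the player add independent noise $Z_i\sim\cN\big(0,\sqrt{2(k-i)}\,\sigma^2\big)$.
\begin{enumerate}
\item[(a)] Under \textup{(S)} the risk is at most $(\sqrt{2k-2}+\log4)\,\sigma^2$.
\item[(b)] More generally, let $X$ consist of independent blocks $X_1,\dots,X_n$. Suppose that for each $j$ and each value of the other blocks, the queries satisfy \textup{(S)} as functions of $X_j$ with parameter $\sigma_j$, where $\sum_j\sigma_j^2\le\sigma^2$. Then the risk is at most $\big(\sqrt{2k}+2+\log(1+\sqrt{2k})\big)\sigma^2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The schedule keeps $w_i^2/\sigma^2+\tau_i$ below $\sqrt{2k-2}$ in every round. For (b), the information bounds of the blocks add. See Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}[Low-sensitivity queries]
If changing one of $n$ independent observations moves each query by at most $\Delta$, part (b) applies with $\sigma^2=n\Delta^2/4$. One theorem thus covers the jointly subgaussian queries and the queries handled by differential privacy, for which the order $\sqrt k$ was already known.
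\end{remark}

\subsection{Minimax Lower Bound}\label{sec:lower}

We use two richness assumptions. The first is that of \citet{wang2016}, and the second does not tie the dimension to $k$.
\begin{enumerate}
\item[(C)] There are $k-1$ independent queries of variance $\sigma^2$. For every $s\in\{\pm1\}^{k-1}$ there is a query of variance $\sigma^2$ whose covariance vector with them is $s\sigma^2/\sqrt{k-1}$.
\item[(C$_{d,\kappa}$)] There are $g=g(X)\sim\cN(0,I_d)$ and queries with errors $\sigma\langle u,g\rangle$, $u\in U$. Here $U$ is the unit sphere of $\R^d$ or a finite symmetric subset of it. It contains $e_1,\dots,e_d$, and its convex hull contains the centered ball of radius $\kappa\in(0,1]$.
\end{enumerate}
Define $\rho_d(k)\in[0,d)$ as the solution $\rho$ of
\begin{equation}\label{eq:rho}
-\log(1-\rho/d)-\rho/d=k/d^2 .
\end{equation}
Since $x^2/2\le-\log(1-x)-x\le x^2/(2(1-x)^2)$ on $[0,1)$, we have
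\begin{equation}\label{eq:rhobounds}
\Big(\frac1{\sqrt{2k}}+\frac1d\Big)^{-1}\le\rho_d(k)\le\min\{\sqrt{2k},d\}.
\end{equation}

\begin{theorem}[Lower bound for noise addition]\label{thm:lower}\leavevmode
\begin{enumerate}
\item[(a)] Under \textup{(C$_{d,\kappa}$)}, $F_k\ge\big(\kappa^2\rho_d(k)-\frac32\big)\sigma^2$.
\item[(b)] Under \textup{(G)} and \textup{(C)}, with $k\ge2$, $F_k\ge\big(\frac{4}{\pi\sqrt3}\sqrt{k-1}-2\big)\sigma^2$.
\end{enumerate}
\end{theorem}

Part (b) has exactly the hypotheses of \eqref{eq:old} and raises its leading constant by a factor $8/\pi$. Part (a) is the one that leads to the sharp value.

\begin{proof}[Proof sketch]
The adversary probes random coordinates with random signs. The signs turn any noise, however biased or dependent, into a martingale. A weighted average of the probes then gives a direction of large bias. The attack may come in any round, so the player must leave room for it in every round. This bounds each noise level in terms of the earlier ones, and summing the constraints gives \eqref{eq:rho}. See Appendix~\ref{app:lower}.
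\end{proof}

The next lemma transfers a lower bound for noise addition to all estimators, with no loss.

\begin{lemma}[Reduction to noise addition]\label{lem:hide}
Let $(\zeta_u)_{u\in U}$ be a centered, square-integrable random vector, with $U$ finite, and let $N\ge k|U|$. Suppose $\bD$ contains the law of $(\mu_t+\zeta_{\psi(t)})_{t\le N}$ for every $\mu\in\R^N$ and every $\psi:[N]\to U$. Then $R_k(\bD,N)$ is at least the value $F_k$ for the coordinate queries on $\zeta$.
\end{lemma}

\begin{proof}[Proof sketch]
Draw $\mu$ from a very wide prior and assign the labels at random. Nothing the player sees is then informative about $\zeta$, so $A_i-X_{T_i}$ acts as independent noise. See Appendix~\ref{app:hide}.
\end{proof}

\begin{theorem}[Sharp minimax risk]\label{thm:main}
For every $k\ge1$,
\[
\big(\sqrt{2k}-\tfrac32\big)\sigma^2\le R_k(\bG)\le R_k(\bS_2)\le R_k(\bS)\le\big(\sqrt{2k-2}+\log4\big)\sigma^2 .
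\]
The same two bounds hold for the supremum of $F_k$ over all $(\cT,\cD)$ satisfying \textup{(G)}, \textup{(S$_2$)} or \textup{(S)}.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(a). For any $d$ and $\kappa<1$, a sufficiently fine finite net $U$ of the sphere meets the conditions in (C$_{d,\kappa}$). Apply Theorem~\ref{thm:lower}(a) and Lemma~\ref{lem:hide} to $\zeta_u=\sigma\langle u,g\rangle$, and let $\kappa\to1$. This gives
\begin{equation}\label{eq:Gd}
R_k(\bG_d)\ge\big(\rho_d(k)-\tfrac32\big)\sigma^2,
\end{equation}
and the same bound for the supremum of $F_k$. Now let $d\to\infty$ and use \eqref{eq:rhobounds}.
\end{proof}

\begin{remark}[The timing of the adaptive step]
The adversary in the lower bound makes only one adaptive query. If that query were known to be the last, the choice $w_i^2=\sqrt{k-1}\,\sigma^2$ for $i<k$ and $w_k=0$ would give risk at most $(\sqrt{k-1}+\log4)\sigma^2$ by Theorem~\ref{thm:info}. Not knowing its time raises this to $\sqrt{2k}\,\sigma^2$. Allowing every query to be adaptive then adds less than $3\sigma^2$.
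\end{remark}

\subsection{From Joint to Marginal Subgaussianity}\label{sec:lp}

Each assumption (S$_p$) gives every single query the same Gaussian tail bound. The minimax rates nevertheless differ.

\begin{theorem}[Rates under an $L_p$ condition]\label{thm:lp}
For $1<p\le2$ there are constants $0<c_p<C_p<\infty$ such that for all $k\ge1$
\[
c_p\,k^{p/(3p-2)}\sigma^2\le R_k(\bS_p)\le C_p\,k^{p/(3p-2)}\sigma^2 .
\]
The upper bound is attained by independent Gaussian noise of constant variance.
\end{theorem}

\begin{proof}[Proof sketch]
A combination of all $k$ queries, as used for Theorem~\ref{thm:info}, has too large an $L_p$ norm. We therefore introduce an observer who receives a few more precise measurements at random times, and build the combination from those alone. For the lower bound, the data are a random path in a binary tree, carrying signals that grow with the depth. The adversary follows the path and speeds up as it descends. See Appendices~\ref{app:lpupper} and~\ref{app:lplower}.
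\end{proof}

The exponent increases from $1/2$ to $1$ as $p$ decreases from $2$ to $1$. So the subgaussian question of \citet{wang2016} has a positive answer under joint subgaussianity. It has a negative answer, for every estimator, under (S$_p$) with any $p<2$, and in particular under marginal subgaussianity.

\section{Discussion}

\paragraph{Dimension and the number of available queries.}
A small query class is protected by uniform convergence, and a rich one has risk $\sqrt{2k}\,\sigma^2$. The following result describes the transition. It is proved in Appendix~\ref{app:dim}.

\begin{theorem}[Dimension and cardinality]\label{thm:dim}
Let $k,d,N\ge1$.
\begin{enumerate}
\item[(a)] If $\xi_t=\langle h_t,g\rangle$ with $g\sim\cN(0,I_d)$ and $\|h_t\|_2\le\sigma$, then Gaussian noise on a schedule depending only on $k,d,\sigma$ has risk at most $(\rho_d(k-1)+1)\sigma^2$. Consequently
\[
\big|R_k(\bG_d)/\sigma^2-\rho_d(k)\big|\le3/2 .
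\]
\item[(b)] Up to universal constant factors, $R_k(\bG_d,N)\asymp\min\{\sqrt k,\,d,\,\log(2N)\}\,\sigma^2$.
\end{enumerate}
\end{theorem}

The rate $\sqrt k$ thus appears as soon as $d$ and $\log N$ are of order $\sqrt k$, and no sooner. Assumption (C) requires both to be of order $k$.

\begin{example}[Linear queries]\label{ex:linear}
Let $\bar X$ be the mean of $n$ independent draws from $\cN(\theta,\sigma_0^2I_d)$, and let $\phi_t=\langle t,\bar X\rangle$ for $\|t\|_2\le1$. Then \textup{(C$_{d,1}$)} holds with $\sigma^2=\sigma_0^2/n$. Theorems~\ref{thm:lower}(a) and~\ref{thm:dim}(a) give
\[
\big|F_k/\sigma^2-\rho_d(k)\big|\le3/2\qquad\text{for all }k\text{ and }d .
\]
\end{example}

For this example \citet[Section 4]{wang2016} left the range $k>d$ open. They conjectured that the risk grows more slowly than $\sqrt k$ there, and reaches the uniform convergence level $d\sigma^2$ when $k$ is exponential in $d$. In their model the conjecture is false. By \eqref{eq:rhobounds}, $F_k\sim\sqrt{2k}\,\sigma^2$ throughout $1\ll k\ll d^2$. By \eqref{eq:rho}, $\rho_d(k)\ge d(1-e^{-k/d^2})$, so $F_k\ge(d-\frac52)\sigma^2$ once $k\ge d^2\log d$.

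\paragraph{Scope of the lower bounds.}
Lemma~\ref{lem:hide} uses the player's ignorance of which queries are correlated with which. In Example~\ref{ex:linear} the queries themselves display the covariance, and our lower bound there is claimed only for noise-adding protocols.

\section{Conclusion}

We have determined the minimax risk of Gaussian adaptive data analysis to within $\frac32\sigma^2$, in every dimension and over all estimators. Gaussian noise on a decreasing schedule attains it, and the worst-case guarantee $\sqrt{2k}\,\sigma^2$ needs only joint subgaussianity. Under the weaker $L_p$ conditions the exponent of $k$ takes every value in $[1/2,1)$. We have not determined the best constants in Theorem~\ref{thm:lp} for $p<2$, or the best constant under (C) alone. The sharp risk for the expected maximum of the $k$ errors is a further natural question.

\appendix

\section{Technical proofs}

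By scaling we take $\sigma=1$. In the upper bounds we condition on the adversary's coins, so that $T_i$ is a function of $H_i$. We use two standard facts.

\emph{The Donsker--Varadhan inequality.} If $\E e^{f(X,h)}\le1$ for each fixed $h$, then $\E f(X,H)\le I(X;H)$, provided $f(X,H)$ has an integrable negative part.

\emph{The Gaussian channel bound.} Observing a variable of variance $v$ in independent Gaussian noise of variance $w^2$ gives information at most $\frac12\log(1+v/w^2)$.

Suppose that $\E e^{s\xi_t}\le e^{s^2/2}$ for all $s$ and $t$. Averaging over $s\sim\cN(0,\beta)$ gives $\E e^{\beta\xi_t^2/2}\le(1-\beta)^{-1/2}$ for $0<\beta<1$. Hence, whenever $T$ is a function of $H$,
\begin{equation}\label{eq:marg}
\beta\,\E\xi_T^2\le2I(X;H)-\log(1-\beta),\qquad\text{and in particular}\qquad\E\xi_T^2\le4I(X;H)+\log4 .
\end{equation}
Under Gaussian noise the channel bound gives $I(X;H_{j+1})\le I(X;H_j)+\E\xi_{T_j}^2/(2w_j^2)$. Together with \eqref{eq:marg}, this shows by induction that every $I(X;H_j)$ and $\E\xi_{T_j}^2$ is finite.

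\subsection{Proof of Theorem~\ref{thm:info}}\label{app:info}

Let $c(\lambda,t)$ be the right derivative at $0$ of the concave function in (S). Then
\begin{equation}\label{eq:smooth}
G(\lambda+s\delta_t)\le G(\lambda)+c(\lambda,t)s+s^2/2\qquad(s\in\R).
\end{equation}
Since $G\ge\Lambda\ge0$ and $G(0)=0$, we must have $c(0,t)=0$. Thus $\Lambda(s\delta_t)\le G(s\delta_t)\le s^2/2$, and the finiteness statement above applies.

Let $m_j$ and $v_j$ be the conditional mean and variance of $\xi_{T_j}$ given $H_j$. Write
\[
J=I(X;H_i),\qquad Q=\sum_{j<i}\E\frac{v_j^2}{v_j+w_j^2}<\infty .
\]

\emph{Step 1: an upper bound on the information.} The inequality $\log(1+x)\le x/\sqrt{1+x}$ for $x\ge0$ gives
\[
\log\Big(1+\frac v{w^2}\Big)\le\frac1w\cdot\frac v{\sqrt{v+w^2}}\le\frac1{2w^2}+\frac{v^2}{2(v+w^2)} .
\]
By the chain rule and the channel bound,
\begin{equation}\label{eq:Jup}
J\le\frac12\sum_{j<i}\E\log\Big(1+\frac{v_j}{w_j^2}\Big)\le\frac{\tau_i+Q}4 .
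\end{equation}

\emph{Step 2: a lower bound on the information.} Define
\[
\Delta_j=\frac{v_j}{v_j+w_j^2}\,(A_j-\mu_{T_j}-m_j),\qquad\lambda^*=\sum_{j<i}\Delta_j\delta_{T_j}.
\]
Then $\lambda^*$ is a function of $H_i$, and
\[
\E[\Delta_j\mid H_j]=0,\qquad\E[\Delta_j^2\mid H_j]=\E[\Delta_j\xi_{T_j}\mid H_j]=\frac{v_j^2}{v_j+w_j^2}.
\]
In particular $\E\xi(\lambda^*)=Q$. Given $H_j$, both $T_j$ and the first $j-1$ terms of $\lambda^*$ are fixed. By \eqref{eq:smooth}, adding the $j$th term therefore raises the conditional expectation of $G$ by at most $\frac12\E[\Delta_j^2\mid H_j]$. It follows that $0\le\E G(\lambda^*)\le Q/2$, so
\begin{equation}\label{eq:star}
\E[\xi(\lambda^*)-G(\lambda^*)]\ge Q/2 .
\end{equation}
For fixed $\lambda$ we have $\E e^{\xi(\lambda)-G(\lambda)}\le1$. The Donsker--Varadhan inequality now gives $Q/2\le J$. With \eqref{eq:Jup} this yields $Q\le\tau_i$ and $J\le\tau_i/2$.

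\emph{Step 3: the next query.} Fix $\lambda$ and $t$, and put $c=c(\lambda,t)$. By \eqref{eq:smooth},
$\E e^{\xi(\lambda)+s(\xi_t-c)}\le e^{G(\lambda)+s^2/2}$. Averaging over $s\sim\cN(0,1/2)$ gives
\[
\E\exp\big(\xi(\lambda)-G(\lambda)+(\xi_t-c)^2/4\big)\le\sqrt2 .
\]
Apply the Donsker--Varadhan inequality with $t=T_i$ and with $\lambda$ a function of $H_i$ for which $\xi(\lambda)$ and $G(\lambda)$ are integrable. Since $c$ is then a function of $H_i$, we have $\E[(\xi_{T_i}-c)^2\mid H_i]\ge v_i$. Hence
\[
\E[\xi(\lambda)-G(\lambda)]+\tfrac14\E v_i\le J+\tfrac12\log2 .
\]
We use this twice. For $\lambda=\lambda^*$ the first term is at least $Q/2$, by \eqref{eq:star}. For $\lambda=m_i\delta_{T_i}$ it is at least $\frac12\E m_i^2$. Adding the two inequalities and using \eqref{eq:Jup},
\[
\tfrac12Q+\tfrac12\E(m_i^2+v_i)\le2J+\log2\le\tfrac12(\tau_i+Q)+\log2 .
\]
As $\E\xi_{T_i}^2=\E(m_i^2+v_i)$, this is the second claim. \qed

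\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

With $w_j^2=\sqrt{2(k-j)}$,
\[
\tau_i=\sum_{l=k-i+1}^{k-1}\frac1{\sqrt{2l}}\le\int_{k-i}^{k-1}\frac{\mathrm dx}{\sqrt{2x}}=\sqrt{2k-2}-w_i^2 .
\]
The error in round $i$ is $w_i^2+\E\xi_{T_i}^2$, so (a) follows from Theorem~\ref{thm:info}.

For (b), write $X_{-j}$ for the blocks other than $X_j$. Independence and Theorem~\ref{thm:info}, applied conditionally on $X_{-j}$, give
\[
I(X;H_i)=\sum_jI(X_j;H_i\mid X_{1:j-1})\le\sum_jI(X_j;H_i\mid X_{-j})\le\sum_j\sigma_j^2\tau_i/2\le\tau_i/2 .
\]
For fixed $t$, the increment $\E[\phi_t\mid X_{1:j}]-\E[\phi_t\mid X_{1:j-1}]$ is the average of $\phi_t-\E[\phi_t\mid X_{-j}]$ over $X_{j+1:n}$. By Jensen's inequality it is $\sigma_j$-subgaussian given $X_{1:j-1}$. Thus $\xi_t$ is $1$-subgaussian and \eqref{eq:marg} applies. Put $x=\sqrt{2k}\ge\tau_i$ and $\beta=x/(1+x)$. Then
\[
\E\xi_{T_i}^2\le(1+1/x)\big(\tau_i+\log(1+x)\big)\le\tau_i+2+\log(1+x).
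\]
Adding $w_i^2$ proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix a noise-adding protocol with risk $r<\infty$. We repeatedly use the following observation. Suppose the adversary decides by a fresh fair coin between two queries with opposite errors in round $i$. The noise $Z_i$ does not depend on that coin, so
\begin{equation}\label{eq:sign}
r\ge\E(\xi_{T_i}+Z_i)^2=\E\xi_{T_i}^2+\E Z_i^2 .
\end{equation}

\emph{Part (a).} Let $B(\tau)=d\tau/(d+\tau)$. This function is increasing and $1$-Lipschitz on $[0,\infty)$, with inverse $b\mapsto db/(d-b)$. For $0\le x<d$,
\begin{equation}\label{eq:Gamma}
\Gamma(x):=\int_0^\infty(x-B(\tau))_+\,\mathrm d\tau=\int_0^xB^{-1}(b)\,\mathrm db=d^2\big(-\log(1-x/d)-x/d\big),
\end{equation}
while $\Gamma(x)=\infty$ for $x\ge d$. Thus $\Gamma(\rho_d(k))=k$.

Consider first the adversary who asks independent uniform elements $P_1,\dots,P_k$ of $\{\pm e_1,\dots,\pm e_d\}$. After subtracting the known means, it observes $V_j=\langle P_j,g\rangle+Z_j$. Define the numbers
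\[
s_j=\E V_j^2=1+\E Z_j^2\in[1,r],\qquad\theta_i=\sum_{j<i}1/s_j .
\]
Let $\cF_j$ be generated by $X$, the player's coins and $P_{1:j}$. Both $g$ and $Z_j$ are $\cF_{j-1}$-measurable, so $\E[V_jP_j\mid\cF_{j-1}]=g/d$. The vectors $M_j=V_jP_j-g/d$ are therefore martingale differences, orthogonal to $g$ in $L_2$, with $\E\|M_j\|_2^2\le s_j$. For $i\le k$ put
\[
Y=\sum_{j<i}\frac{V_jP_j}{s_j}=\frac{\theta_i}d\,g+\sum_{j<i}\frac{M_j}{s_j}.
\]
Then $\E\langle Y,g\rangle=\theta_i$ and $\E\|Y\|_2^2\le\theta_i^2/d+\theta_i$. Let $\hat Y=Y/\|Y\|_2$, with $\hat Y=e_1$ if $Y=0$. For $i\ge2$ the Cauchy--Schwarz inequality gives
\[
\E\langle\hat Y,g\rangle^2\ge\frac{(\E\langle Y,g\rangle)^2}{\E\|Y\|_2^2}\ge B(\theta_i),
\]
and for $i=1$ the resulting bound is trivial.

Now consider the adversary who probes in this way before round $i$ and attacks in round $i$. Using fresh coins, it draws $u\in U$ with conditional mean $\kappa\hat Y$ and asks $u$ or $-u$ with equal probability. By Jensen's inequality, $\E\langle u,g\rangle^2\ge\kappa^2B(\theta_i)$. The noise $Z_i$ is determined before the query, so it still has $\E Z_i^2=s_i-1$. By \eqref{eq:sign},
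\[
s_i\le r+1-\kappa^2B(\theta_i)\qquad(i=1,\dots,k).
\]
Since $\theta_{i+1}-\theta_i=1/s_i\le1$ and $\kappa^2B$ is $1$-Lipschitz,
\[
\int_{\theta_i}^{\theta_{i+1}}\big(r+\tfrac32-\kappa^2B(\tau)\big)\,\mathrm d\tau\ge\frac1{s_i}\Big(s_i+\frac12-\frac1{2s_i}\Big)\ge1 .
\]
Summing over $i$ gives $k\le\kappa^2\,\Gamma\big((r+\frac32)/\kappa^2\big)$. As $\kappa\le1$, we conclude that $(r+\frac32)/\kappa^2\ge\rho_d(k)$.

\emph{Part (b).} Let $n=k-1$ and let $g_1,\dots,g_n$ be the errors of the independent queries. The query attached to a sign vector $\epsilon$ has error $\sum_j\epsilon_jg_j/\sqrt n$, because this projection already accounts for all of its variance. Ask the independent queries in order. Then $V_j=g_j+Z_j$ with $Z_j$ independent of $g_j$. Put $s_j=\E V_j^2=1+\E Z_j^2$.

Let $f_j$ be the odd function with $f_j'(x)=\frac3{2c}(1-x^2/c^2)_+$, where $c^2=3s_j$. This clipped cubic is the dual certificate of \citet{wang2016}, and $|f_j|\le1$. Gaussian integration by parts gives
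\[
\E g_jf_j(V_j)=\E f_j'(V_j)\ge\frac3{2c}\Big(1-\frac{s_j}{c^2}\Big)=\frac1{\sqrt{3s_j}} .
\]
To attack in round $i\le n$, draw $\epsilon_j$ with conditional mean $f_j(V_j)$ for $j<i$ and mean zero for $j\ge i$. The error of the query $\epsilon$ then has mean at least
\[
\beta_i=\eta\sum_{j<i}s_j^{-1/2},\qquad\text{where }\eta=(3n)^{-1/2}.
\]
Asking $\pm\epsilon$ and applying \eqref{eq:sign} gives $s_i\le x-\beta_i^2$ with $x=r+1$. Let $h(\beta)=\sqrt{(x-\beta^2)_+}$. We have shown that $(\beta_{i+1}-\beta_i)h(\beta_i)\ge\eta$. The function $h$ is nonincreasing and the steps $\beta_{i+1}-\beta_i$ are at most $\eta$, so
\[
\sqrt{n/3}=n\eta\le\int_0^\infty h(\beta)\,\mathrm d\beta+\eta h(0)=\frac{\pi x}4+\eta\sqrt x .
\]
Put $x_0=\frac4\pi\sqrt{n/3}$. If $x<x_0$, then $\eta\sqrt x\le\eta\sqrt{x_0}\le1/2$, and so $x\ge x_0-2/\pi$. In either case $r\ge x_0-2$. \qed

\subsection{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

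Let $\cA$ have risk at most $r<\infty$ on every member of $\bD$ on $\R^N$. Take $M>0$ so large that the event $E=\{\|\zeta\|_\infty\le M\}$ has probability at least $1/2$.

We define a noise-adding protocol for $\zeta$. Privately draw $X$ uniformly from $[-M^2,M^2]^N$, and draw a uniformly random sequence $\ell_1,\dots,\ell_k$ of distinct elements of $[N]$. Run $\cA$ on the data $X$ and the queries $\ell_{1:k}$, and use $Z_i=A_i-X_{\ell_i}$ as the noise. The vector $Z_{1:k}$ is independent of $\zeta$.

Let $\cW$ be any adversary for $\zeta$. We realize its game against this protocol as follows. Draw a uniform injection $\pi:U\times[k]\to[N]$, independently of $\zeta$, $X$ and all coins. When $\cW$ asks $u_i$, set $\ell_i=\pi(u_i,i)$ and return $\zeta_{u_i}+Z_i$. The pair $(u_i,i)$ has not been used before. Given $\zeta$, $X$, the coins and $\ell_{1:i-1}$, the label $\ell_i$ is therefore uniform on the unused labels. So $\ell_{1:k}$ has the required law and is independent of $\zeta$, $X$ and the coins.

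Define $\psi(\pi(u,i))=u$, let $\psi$ take a fixed value off the range of $\pi$, and put $\mu_t=X_t-\zeta_{\psi(t)}$. Then
\[
\zeta_{u_i}+Z_i=A_i-\mu_{\ell_i}.
\]
As a function of $\mu,\pi,\zeta$ and the coins, this is the error of $\cA$ on the data $(\mu_t+\zeta_{\psi(t)})_t$ against an adversary who knows $(\mu,\pi)$ and simulates $\cW$. If $\mu$ were independent of everything else, its mean square would be at most $r$. This holds in particular for $\mu$ uniform on $[-M^2-M,M^2+M]^N$. On $E$, the actual conditional density of $\mu$ given $\pi$, $\zeta$ and the coins is at most $(1+1/M)^N$ times that uniform density. Hence
\[
\E\big[(\zeta_{u_i}+Z_i)^2\one_E\big]\le r_M:=(1+1/M)^Nr .
\]
Let $b=\E\|\zeta\|_\infty^2$. As $Z_i$ is independent of $E$, we get $\frac12\E Z_i^2\le\E[Z_i^2\one_E]\le2r_M+2b$. Therefore
\[
\E(\zeta_{u_i}+Z_i)^2\le r_M+2\,\E\big[\|\zeta\|_\infty^2\one_{E^c}\big]+8(r_M+b)\,\P(E^c).
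\]
The right side does not depend on $\cW$ or $i$, and it tends to $r$ as $M\to\infty$. Thus $F_k\le r$. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:lp}}\label{app:lpupper}

We use the martingale type inequality for $L_p$ \citep[see also][Chapter 10]{pisier1975,pisier2016}. For $1<p\le2$ there is $K_p<\infty$ such that every finite $L_p$-valued martingale difference sequence $(d_j)$ satisfies
\begin{equation}\label{eq:type}
\E\Big\|\sum_jd_j\Big\|_p^2\le K_p\,\E\Big(\sum_j\|d_j\|_p^p\Big)^{2/p}.
\end{equation}
Put $\gamma=2/p-1\in[0,1)$, so that $1/(2-\gamma)=p/(3p-2)$. Set
\[
n=\lceil k^{1/(2-\gamma)}\rceil\le k,\qquad\eta=\frac n{2k},\qquad a^2=\frac92K_pn^\gamma,\qquad w^2=\frac{a^2}\eta\le9K_pn .
\]
The player adds independent $\cN(0,w^2)$ noise in every round. We show that $I(X;A_{1:k})\le n$. By \eqref{eq:marg} the risk is then at most $(9K_p+4)n+\log4$, as required.

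Let $b_j\sim\mathrm{Bernoulli}(\eta)$ and $Z_j'\sim\cN(0,a^2)$ be independent of each other and of the game. Put
\[
Y_j=\xi_{T_j}+Z_j',\qquad\chi_j=\one\{b_1+\dots+b_{j-1}<n\}.
\]
An observer records $O_j=(b_j,A_j,b_jY_j)$ if $\chi_j=1$, and a blank otherwise. The adversary does not see these records. Let $J=I(X;O_{1:k})$. The event $\chi_k=1$ is determined by the records and is independent of the game. It has probability at least $1/2$ by Markov's inequality, and on it the records include $A_{1:k}$. Hence $I(X;A_{1:k})\le2J$.

The records $O_{1:j-1}$ determine $\chi_j$, and they determine $T_j$ when $\chi_j=1$. Let $m_j$ and $v_j$ be the conditional mean and variance of $\xi_{T_j}$ given $O_{1:j-1}$, and put $V=\eta\sum_j\E\chi_jv_j<\infty$. When $\chi_j=1$, the new record is, given $b_j$, equivalent to a Gaussian measurement of $\xi_{T_j}$ with precision $w^{-2}+b_ja^{-2}$. The channel bound gives
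\[
J\le\frac12\sum_j\E\chi_jv_j\,(w^{-2}+\eta a^{-2})=V/a^2 .
\]
Now let $\Delta_j=\chi_jb_j(Y_j-m_j)$. These are martingale differences for the observer, at most $n$ of them are nonzero, and
\[
\sum_j\E\Delta_j\xi_{T_j}=V,\qquad\sum_j\E\Delta_j^2\le V+a^2n/2 .
\]
Take $\lambda=3a^{-2}\sum_j\Delta_j\delta_{T_j}$, which is a function of the records. H\"older's inequality gives $(\sum_j|\Delta_j|^p)^{2/p}\le n^\gamma\sum_j\Delta_j^2$. By (S$_p$) and \eqref{eq:type} with $d_j=\Delta_jh_{T_j}$,
\[
\E\Lambda(\lambda)\le\frac{9K_pn^\gamma}{2a^4}\Big(V+\frac{a^2n}2\Big)=\frac V{a^2}+\frac n2 .
\]
The Donsker--Varadhan inequality yields
\[
3V/a^2=\E\xi(\lambda)\le J+\E\Lambda(\lambda)\le2V/a^2+n/2 .
\]
Thus $J\le V/a^2\le n/2$, and $I(X;A_{1:k})\le n$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:lp}}\label{app:lplower}

Keep $\gamma=2/p-1$, and let $q=p/(p-1)$. Below, $C$ denotes constants that depend only on $p$. The class $\bS_p$ is closed under shifting, selecting and repeating coordinates. By Lemma~\ref{lem:hide} it is enough to construct a finite family satisfying (S$_p$) for which $k\le CF_k^{2-\gamma}$.

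\emph{The distribution.} The nodes are the sign strings $v$ of length $0,\dots,k-1$. Let $a_j=cj^{\gamma/2}$ for a small $c=c(p)>0$. Draw $\epsilon$ uniformly from $\{\pm1\}^k$, and for $v$ of length $j-1$ set
\[
\zeta_v=a_j\epsilon_j\one\{v=\epsilon_{1:j-1}\}.
\]
This vector is centered. For a vector $h$ indexed by the nodes, let $h^{(j)}$ be its restriction to strings of length $j-1$. For $s\ge2$, the inequalities of Minkowski and H\"older, with $\|h^{(j)}\|_s\le\|h^{(j)}\|_p$, give
\[
\big(\E|\langle h,\zeta\rangle|^s\big)^{1/s}\le\sum_ja_j2^{-(j-1)/s}\|h^{(j)}\|_s
\le c\|h\|_p\Big(\sum_{j\ge1}j^{q/2-1}2^{-q(j-1)/s}\Big)^{1/q}\le Cc\sqrt s\,\|h\|_p .
\]
By the moment characterization of centered subgaussian variables, we may fix $c$ so that $\log\E e^{\langle h,\zeta\rangle}\le\|h\|_p^2/2$ for all $h$. The queries are $\pm\langle e_v,\zeta\rangle$ for all nodes $v$, together with $\pm\langle h_\ell,\zeta\rangle$, where
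\[
h_\ell=D^{-1/p}\sum_{j\le D}\ell_je_{\ell_{1:j-1}},\qquad\ell\in\{\pm1\}^D,\quad1\le D\le k .
\]
All these vectors have $\ell_p$ norm one, so (S$_p$) holds. If $\ell=\epsilon_{1:D}$, then
\begin{equation}\label{eq:path}
\langle h_\ell,\zeta\rangle=D^{-1/p}\sum_{j\le D}a_j\ge c\sqrt D/2 .
\end{equation}

\emph{The adversary.} Fix a noise-adding protocol with risk $r<\infty$. Every query below carries a fresh fair sign $\varsigma_i$. By \eqref{eq:sign}, both $\E Z_i^2$ and $\E\xi_{T_i}^2$ are then at most $r$. Asking about the root shows that $r\ge c^2$. Put
\[
n_j=\lceil96r/a_j^2\rceil,\qquad D=\lfloor8r/c^2\rfloor+1\le9r/c^2 ,
\]
and note that $n_j\le n_{j-1}\le2n_j$ for $j\ge2$. We claim that
\begin{equation}\label{eq:claim}
\sum_{j\le D}n_j>k/4 .
\end{equation}
The left side is at most $D+96rc^{-2}D^{1-\gamma}/(1-\gamma)\le Cr^{2-\gamma}$, so the claim finishes the proof.

Suppose \eqref{eq:claim} fails. Then $n_1\le k/4$ and $D\le k/4$. The adversary starts at the root and runs a sequence of tests. A test at a node $v$ of length $j-1$ asks $\varsigma_ie_v$ for $n_j$ rounds. It averages the values $\varsigma_iA_i=\zeta_v+\varsigma_iZ_i$ and rounds the average to the nearest of $-a_j,0,a_j$. If the result is $\pm a_j$, the adversary appends that sign to $v$. If it is $0$, the adversary deletes the last symbol of $v$, or stays put at the root. Testing continues for as long as the next test fits into the first $k-1$ rounds. At least $k-n_1\ge3k/4$ rounds are therefore spent in tests. Any leftover rounds ask about the root. In round $k$ the adversary asks $\varsigma_kh_\ell$, where $\ell$ consists of the first $D$ symbols of the final node, padded arbitrarily if necessary.

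\emph{Analysis.} Call a test wrong if its result differs from $\zeta_v$, and let $W$ be the total number of rounds in wrong tests. In a wrong test of duration $n_j$,
\[
\Big(\sum_{i\text{ in the test}}\varsigma_iZ_i\Big)^2\ge n_j^2a_j^2/4\ge24rn_j .
\]
Sum the left side over all tests and take expectations. For $i<i'$, the sign $\varsigma_{i'}$ is independent of $\varsigma_i$, $Z_i$, $Z_{i'}$ and the event that rounds $i$ and $i'$ lie in the same test, taken together. So the cross terms vanish, and $24r\,\E W\le\sum_i\E Z_i^2\le kr$. With probability at least $1/2$ we therefore have $W\le k/12$.

Define $\Phi(v)=\sum_{j\le|v|}\pm n_j$, where the $j$th sign is $+$ if $v_{1:j}=\epsilon_{1:j}$ and $-$ otherwise. A correct test of duration $n_j$ either extends a prefix of $\epsilon$ correctly or retreats from a node that is not a prefix. In both cases it raises $\Phi$ by at least $n_j$. A wrong test lowers $\Phi$ by at most $2n_j$. When $W\le k/12$, the final node thus has
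\[
\Phi\ge3k/4-3W\ge k/2>\sum_{j\le D}n_j ,
\]
which forces its first $D$ symbols to equal $\epsilon_{1:D}$. By \eqref{eq:path}, $r\ge\E\xi_{T_k}^2\ge c^2D/8>r$. This contradiction proves \eqref{eq:claim}. \qed

\subsection{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

\emph{Part (a).} Let $B$ be as in Appendix~\ref{app:lower}, and put $\rho=\rho_d(k-1)$. By \eqref{eq:Gamma} there are $0=\tau_1<\dots<\tau_k=B^{-1}(\rho)$ with
\[
\int_{\tau_i}^{\tau_{i+1}}(\rho-B(\tau))\,\mathrm d\tau=1\qquad(i<k).
\]
Use noise variances $w_i^2=1/(\tau_{i+1}-\tau_i)$ for $i<k$, and $w_k=0$. Then $\tau_i=\sum_{j<i}w_j^{-2}$. Since $B$ is increasing, $w_i^2\le\rho-B(\tau_i)$ for every $i$.

By Bayes' formula, the law of $g$ given $H_i$ is Gaussian with some mean $\hat g$ and covariance
\[
\Sigma=\Big(I_d+\sum_{j<i}w_j^{-2}h_{T_j}h_{T_j}^T\Big)^{-1}\preceq I_d .
\]
Moreover $\tr\,\Sigma\ge d^2/\tr\,\Sigma^{-1}\ge d^2/(d+\tau_i)$. Hence
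\[
\E\xi_{T_i}^2\le1+\E\|\hat g\|_2^2=1+d-\E\,\tr\,\Sigma\le1+B(\tau_i).
\]
The error in round $i$ is therefore at most $\rho+1$. Together with \eqref{eq:Gd} this proves (a).

\emph{Part (b).} Let $x=\min\{\sqrt k,d,\log(2N)\}$. Answering without noise has risk at most $\E\max_t\xi_t^2\le4\log N+\log4$, by \eqref{eq:marg} with $H$ the maximizing index. Combined with part (a) and \eqref{eq:rhobounds}, this gives $R_k(\bG_d,N)=O(x)$.

For the lower bound, first note that $R_k(\bG_d,N)\ge1$, the minimax risk for one normal mean. If $x\ge5$, put $d'=\lfloor x/5\rfloor$ and $k'=d'^2\le k$. The sphere in $\R^{d'}$ has a $\frac12$-net with at most $5^{d'}$ points. Adding the basis vectors and all negatives gives a set $U$ as in (C$_{d',1/2}$) with $|U|\le12^{d'}$. Then $k'|U|\le36^{d'}\le e^{4x/5}\le N$. Apply Lemma~\ref{lem:hide} and Theorem~\ref{thm:lower}(a) to the first $k'$ rounds, and use \eqref{eq:rhobounds}:
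\[
R_k(\bG_d,N)\ge\tfrac14\rho_{d'}(d'^2)-\tfrac32\ge\tfrac18d'-\tfrac32 .
\]
The larger of this bound and $1$ is at least a universal constant times $x$. \qed

\end{document}
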